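\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\uad}{U_{\rm ad}}

\title{An Energy Proof of Second-Order Sufficient Conditions for Infinite-Horizon Semilinear Parabolic Control Problems without Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the second-order sufficient conditions of Casas and Jork for an infinite-horizon tracking problem without Tikhonov term. The state solves a monotone semilinear parabolic Neumann problem in at most three space dimensions, and the controls obey box constraints or pointwise-in-time $L^2$-constraints. Under their hypotheses, coercivity of the second variation with constant $\delta$ on their extended critical cones implies, at a stationary control, local quadratic growth in the state with every constant $\kappa<\delta$. Apart from the well-posedness needed to state the result, the only parabolic estimate used is the energy inequality for one linear equation.
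\end{abstract}

\noindent\textbf{Key words.} second-order sufficient conditions, infinite horizon, semilinear parabolic equation, strong local solution, energy estimate.

\smallskip
\noindent\textbf{MSC codes.} 35K58, 35Q93, 49K20.

\section{Introduction}\label{S1}

This paper is concerned with strong local optimality for a semilinear parabolic control problem on an infinite time interval, with a cost that depends on the state alone. Our aim is to simplify the proof of the second-order sufficient conditions found by Casas and Jork \cite{CJ}.

Without a Tikhonov term, coercivity of the second variation is measured by the linearized state and is required on an enlarged critical cone; see \cite{C2012} for elliptic problems and \cite{CT2016,CM} for parabolic problems with finite horizon. Strong minima of semilinear elliptic problems were characterized in \cite{BBS}. Infinite-horizon problems with control costs were studied in \cite{CK2022,CK}. The unregularized case was treated in \cite{CJ}, where the cone for box constraints is that of Casas and Mateos \cite{CM}. More recently, Khanh \cite{Kh} has considered mixed control-state constraints with a modified cone, and Fuica and Jork \cite{FJ} have given criteria for verifying the coercivity hypothesis in the elliptic case.

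The proofs in \cite{CM,CJ} expand the cost along a segment of controls. In \cite{CJ} this requires uniform continuity properties of the states, the adjoint states and the second derivative of the cost. That proof also uses $L^1$ and $L^\infty$ estimates for the linearized equation and the uniform decay of the adjoint state as $t\to\infty$. It rests on eight auxiliary lemmas, and distinguishes four cases for box constraints and two for $L^2$-constraints.

Our contribution is a proof, under the same hypotheses and with the same cones, that needs neither these lemmas nor the case distinctions. It has three ingredients.
\begin{enumerate}
\item We expand the cost in the difference $\eta$ of the two states. No intermediate control and no second adjoint state appear.
\item To show that a direction is critical, one needs a lower bound for the $L^1$ norm of its linearized state $z$. We get it from $\int\eta z\le\|\eta\|_{L^\infty}\|z\|_{L^1}$. Since $\eta$ is uniformly small by hypothesis, it suffices to compare $z$ with $\eta$ in $L^2$.
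\item For box constraints, the part of a direction that lies where the adjoint state is large is removed by an $L^{3/2}$--$L^2$ bound, which follows from the energy inequality.
\end{enumerate}
The argument gives every growth constant $\kappa<\delta$, where $\delta$ is the coercivity constant; the values obtained in \cite{CJ} are $\delta/32$ and $\delta/8$.

Several of the devices are known. The exact expansion in the first item was used by Ahmad Ali, Deckelnick and Hinze \cite[Section 2]{ADH} to study global optimality. The second item is a variant of the inequality $\|z\|_{L^2}^2\le\|z\|_{L^\infty}\|z\|_{L^1}$ used in \cite{CM,CJ}; replacing one factor $z$ by $\eta$ is what removes the need for $L^1$ and $L^\infty$ estimates. The splitting of a direction in the third item is the one in \cite{CM,CJ}. Arguing by contradiction along a sequence is standard in this subject; see, for instance, \cite{BBS,CT2012}.

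Section \ref{S2} fixes the setting and the first-order conditions. Section \ref{S3} proves the sufficient conditions for both types of constraints, and Appendix \ref{SA} contains the energy estimate. We do not revisit the finite-horizon approximation of \cite[Section 4]{CJ}, whose error estimate uses the second-order conditions only through the growth inequality proved here.

We now state the problem. Let $Q=\Omega\times(0,\infty)$, $\Sigma=\partial\Omega\times(0,\infty)$ and $Q_\omega=\omega\times(0,\infty)$, where $\omega\subset\Omega$ has positive measure. For $j\in\{1,2\}$ consider
\[
\mathrm{(P)}\qquad \min_{u\in\uad^j}J(u):=\frac12\int_Q(y_u-y_d)^2\dx\dt,
\]
where the state $y_u$ solves
\begin{equation}\label{state}
\partial_ty+Ay+f(y)=g+u\chi_\omega\ \text{ in }Q,\qquad \partial_{n_A}y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega,
\end{equation}
and the admissible sets are
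\begin{align*}
\uad^1&=\{u\in L^2(Q_\omega):\|u(t)\|_{L^2(\omega)}\le\gamma(t)\text{ for a.a. }t>0\},\\
\uad^2&=\{u\in L^2(Q_\omega):\alpha\le u\le\beta\text{ a.e. in }Q_\omega\}.
\end{align*}

\section{Assumptions and preliminary results}\label{S2}

The following hypotheses, taken from \cite{CJ}, are in force throughout.

\begin{assumption}\label{A1}
$\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded Lipschitz domain, and
\[
Ay=-\sum_{i,l=1}^n\partial_{x_l}(a_{il}\partial_{x_i}y)+a_0y.
\]
The coefficients belong to $L^\infty(\Omega)$, the matrix $(a_{il})$ is symmetric and uniformly elliptic, $a_0\ge0$, and $a_0\not\equiv0$.
\end{assumption}

Consequently, for some $\Lambda_A>0$,
\begin{equation}\label{coercive}
\int_\Omega\Big[\sum_{i,l=1}^na_{il}\partial_{x_i}y\,\partial_{x_l}y+a_0y^2\Big]\dx\ge\Lambda_A\|y\|_{H^1(\Omega)}^2\qquad\forall y\in H^1(\Omega).
\end{equation}

\begin{assumption}\label{A2}
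$f\in C^2(\mathbb R)$ satisfies $f(0)=0$ and $f'\ge0$. Moreover, $y_0\in L^\infty(\Omega)$ and $g,y_d\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$ for some finite $p\ge2$ with $p>4/(4-n)$.
\end{assumption}

\begin{assumption}\label{A3}
$\gamma\in L^1(0,\infty)\cap L^\infty(0,\infty)$ is positive. The functions $\alpha,\beta\in L^2(Q_\omega)\cap L^\infty(Q_\omega)$ satisfy $\alpha\le0\le\beta$ and $\alpha<\beta$ a.e.
\end{assumption}

Both admissible sets are therefore bounded in $L^2(Q_\omega)\cap L^p(0,\infty;L^2(\omega))$. Functions on $Q_\omega$ are extended by zero to $Q$. We write $\|\cdot\|_q$ for the norm of $L^q(Q)$, with the value $+\infty$ allowed, and $(\cdot,\cdot)$ for the scalar product of $L^2(Q)$. The norm and scalar product of $L^2(\omega)$ are $\|\cdot\|_\omega$ and $(\cdot,\cdot)_\omega$. Equations are understood in the weak sense in
\[
W(0,\infty)=\{y\in L^2(0,\infty;H^1(\Omega)):\partial_ty\in L^2(0,\infty;H^1(\Omega)^*)\}.
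\]

We quote three well-posedness facts, which define the objects occurring in the theorems; see \cite[Theorems A.2--A.4]{CK} and \cite{CKT}. First, for each $u\in\uad^j$, equation \eqref{state} has a unique solution $y_u\in W(0,\infty)\cap L^\infty(Q)$. Fix $\bar u\in\uad^j$ and put $\bar y=y_{\bar u}$. Second, for each $v\in L^2(Q)$, the linearized equation
\begin{equation}\label{lin}
\partial_tz+Az+f'(\bar y)z=v\ \text{ in }Q,\qquad\partial_{n_A}z=0\ \text{ on }\Sigma,\qquad z(0)=0
\end{equation}
has a unique solution $z_v\in W(0,\infty)$. Third, the adjoint equation
\begin{equation}\label{adj}
-\partial_t\varphi+A\varphi+f'(\bar y)\varphi=\bar y-y_d\ \text{ in }Q,\qquad\partial_{n_A}\varphi=0\ \text{ on }\Sigma,\qquad\lim_{T\to\infty}\|\varphi(T)\|_{L^2(\Omega)}=0
\end{equation}
has a unique solution $\bar\varphi\in W(0,\infty)\cap L^\infty(Q)$.

The first two derivatives of $J$ at $\bar u$, extended to $v\in L^2(Q_\omega)$, are
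\begin{equation}\label{der}
J'(\bar u)v=(\bar\varphi,v),\qquad J''(\bar u)v^2=B(z_v),\qquad\text{where}\quad B(z):=\int_Q[1-\bar\varphi f''(\bar y)]z^2\dx\dt.
\end{equation}
These formulas may be read as definitions, because we never use the differentiability of $J$. Since $\bar y$ and $\bar\varphi$ are bounded, $B$ is a bounded quadratic form on $L^2(Q)$.

\subsection{First-order necessary optimality conditions}

The control $\bar u$ is a \emph{strong local solution} of (P) if, for some $\varepsilon>0$, it minimizes $J$ among the admissible $u$ with $\|y_u-\bar y\|_\infty\le\varepsilon$. We call $\bar u$ \emph{stationary} if it satisfies the first-order necessary condition
\begin{equation}\label{VI}
(\bar\varphi,u-\bar u)\ge0\qquad\forall u\in\uad^j.
\end{equation}
We need the usual pointwise forms of this inequality. For $j=1$, set
\[
\bar\lambda(t)=\|\bar\varphi(t)\|_\omega,\qquad I_\gamma=\{t>0:\|\bar u(t)\|_\omega=\gamma(t)\}.
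\]

\begin{lemma}\label{Lfirst}
Let $\bar u\in\uad^j$ be stationary.
\begin{enumerate}
\item[\rm(i)] If $j=1$, then $\bar\varphi=-(\bar\lambda/\gamma)\bar u$ a.e. in $Q_\omega$, and $\bar\lambda=0$ a.e. outside $I_\gamma$.
\item[\rm(ii)] If $j=2$, then $\bar\varphi\,(u-\bar u)\ge0$ a.e. in $Q_\omega$ for every $u\in\uad^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Insert in \eqref{VI} the control equal to $-\gamma\bar\varphi/\bar\lambda$ where $\bar\lambda>0$ and to $0$ elsewhere. This gives $\int_0^\infty[\gamma\bar\lambda+(\bar\varphi,\bar u)_\omega]\dt\le0$. The integrand is nonnegative by the Cauchy--Schwarz inequality, so it vanishes a.e. The case of equality yields $\bar u(t)=-\gamma(t)\bar\varphi(t)/\bar\lambda(t)$ for a.a.\ $t$ with $\bar\lambda(t)>0$, and both claims follow.

(ii) Insert in \eqref{VI} the control equal to $u$ where $\bar\varphi\,(u-\bar u)<0$ and to $\bar u$ elsewhere.
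\end{proof}

\section{Second order sufficient optimality conditions}\label{S3}

The inequality to be proved is
\begin{equation}\label{growth}
J(u)\ge J(\bar u)+\frac\kappa2\|y_u-\bar y\|_2^2\qquad\forall u\in\uad^j\ \text{ with }\ \|y_u-\bar y\|_\infty\le\varepsilon.
\end{equation}
We first describe what happens when it fails, for both types of constraints at once. Let $\kappa>0$, and suppose that \eqref{growth} holds for no $\varepsilon>0$. For each integer $k\ge1$ choose $u_k\in\uad^j$ violating it with $\varepsilon=1/k$, and put
\[
h_k=u_k-\bar u,\qquad\eta_k=y_{u_k}-\bar y,\qquad\rho_k=\|\eta_k\|_2,\qquad\ell_k=J'(\bar u)h_k.
\]
Thus
\begin{equation}\label{bad}
\|\eta_k\|_\infty\le\frac1k,\qquad J(u_k)-J(\bar u)<\frac\kappa2\rho_k^2.
\end{equation}
Here $\rho_k>0$, since $\eta_k=0$ would give $J(u_k)=J(\bar u)$. Below, $C$ denotes constants independent of $k$, and the symbols $o$ and $O$ refer to $k\to\infty$.

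\begin{proposition}\label{P}
Let $\bar u\in\uad^j$ be stationary, and let $u_k\in\uad^j$ satisfy \eqref{bad}.
\begin{enumerate}
\item[\rm(a)] We have $\|z_{h_k}-\eta_k\|_2=o(\rho_k)$, $\ 0\le\ell_k=O(\rho_k^2)$, and $\ell_k\to0$.
\item[\rm(b)] Let $\tau>0$ and $\delta>\kappa$. If $v_k\in L^2(Q_\omega)$ and $\|z_{v_k}-\eta_k\|_2=o(\rho_k)$, then for all large $k$
\begin{align}
\ell_k&\le\tau\|z_{v_k}\|_1,\label{critical}\\
2\ell_k+J''(\bar u)v_k^2&<\delta\|z_{v_k}\|_2^2.\label{violate}
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $r_k=f(\bar y+\eta_k)-f(\bar y)-f'(\bar y)\eta_k$. The function $f''$ is uniformly continuous on $\{s:|s|\le\|\bar y\|_\infty+1\}$, so Taylor's formula gives numbers $\sigma_k\to0$ with
\begin{equation}\label{taylor}
\big|r_k-\tfrac12f''(\bar y)\eta_k^2\big|\le\sigma_k\eta_k^2\qquad\text{a.e. in }Q.
\end{equation}
In particular, $\|r_k\|_2\le C\rho_k/k$. The difference of the two state equations says that $\eta_k$ solves \eqref{lin} with right-hand side $h_k-r_k$. Hence Lemma \ref{LA} gives
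\begin{gather}
\|z_{h_k}-\eta_k\|_2=\|z_{r_k}\|_2\le C\rho_k/k,\label{close}\\
(\bar y-y_d,\eta_k)=\ell_k-(\bar\varphi,r_k).\label{dual}
\end{gather}
The first claim follows from \eqref{close}. By \eqref{dual}, \eqref{taylor} and the boundedness of $\bar\varphi$,
\[
J(u_k)-J(\bar u)=(\bar y-y_d,\eta_k)+\tfrac12\rho_k^2=\ell_k+\tfrac12B(\eta_k)+o(\rho_k^2).
\]
Together with \eqref{bad}, this yields
\begin{equation}\label{key}
2\ell_k+B(\eta_k)\le\kappa\rho_k^2+o(\rho_k^2).
\end{equation}
Since $\ell_k\ge0$ by \eqref{VI} and $|B(\eta_k)|\le C\rho_k^2$, we obtain $\ell_k=O(\rho_k^2)$.

The sequence $h_k$ is bounded in $L^2(Q)$. By Lemma \ref{LA} so is $z_{h_k}$, and then by \eqref{close} so is $\eta_k$. As $\eta_k\to0$ uniformly, it follows that $\eta_k\rightharpoonup0$ in $L^2(Q)$. Also $\|r_k\|_2\le C\rho_k/k\to0$. Now \eqref{dual} shows that $\ell_k\to0$.

(b) We have
\[
\frac1k\|z_{v_k}\|_1\ge(\eta_k,z_{v_k})=\rho_k^2+(\eta_k,z_{v_k}-\eta_k)=\rho_k^2+o(\rho_k^2).
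\]
Thus $\|z_{v_k}\|_1\ge k\rho_k^2/2$ for large $k$, while $\ell_k=O(\rho_k^2)$. This proves \eqref{critical}.

The hypothesis on $v_k$ also gives $\|z_{v_k}\|_2^2=\rho_k^2+o(\rho_k^2)$ and, because $B$ is bounded, $B(z_{v_k})=B(\eta_k)+o(\rho_k^2)$. So \eqref{violate} follows from \eqref{key} and $\kappa<\delta$.
\end{proof}

It remains to choose suitable directions $v_k$ for each type of constraint.

\subsection{Box-constraints}

Let $j=2$. For $\tau>0$, the cone $C^\tau_{\bar u}$ of \cite[Section 3.1]{CJ} consists of all $v\in L^2(Q_\omega)$ such that, almost everywhere in $Q_\omega$,
\begin{equation}\label{box1}
v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta,\qquad v=0\ \text{ where }|\bar\varphi|>\tau,
\end{equation}
and such that
\begin{equation}\label{box2}
J'(\bar u)v\le\tau\|z_v\|_1.
\end{equation}
The last condition is satisfied, in particular, when $z_v\notin L^1(Q)$.

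\begin{theorem}\label{Tbox}
Under Assumptions \ref{A1}--\ref{A3}, let $\bar u\in\uad^2$ be stationary, and suppose that for some $\tau,\delta>0$
\begin{equation}\label{SSCbox}
J''(\bar u)v^2\ge\delta\|z_v\|_2^2\qquad\forall v\in C^\tau_{\bar u}.
\end{equation}
Then for every $\kappa\in(0,\delta)$ there is $\varepsilon>0$ such that \eqref{growth} holds with $j=2$.
\end{theorem}

\begin{proof}
Otherwise there are controls $u_k\in\uad^2$ satisfying \eqref{bad}. Set
\[
w_k=h_k\chi_{\{|\bar\varphi|>\tau\}},\qquad v_k=h_k-w_k.
\]
Then $v_k$ satisfies \eqref{box1}. Since $\bar\varphi h_k\ge0$ a.e.\ by Lemma \ref{Lfirst}(ii),
\[
J'(\bar u)v_k\le\ell_k\qquad\text{and}\qquad\tau\|w_k\|_1\le\ell_k.
\]
Lemma \ref{LA}, the bound $|w_k|\le\|\beta-\alpha\|_\infty$ and Proposition \ref{P}(a) now give
\[
\|z_{w_k}\|_2\le C\|w_k\|_{3/2}\le C\|w_k\|_1^{2/3}\le C\ell_k^{1/6}\ell_k^{1/2}=o(\rho_k).
\]
Therefore $\|z_{v_k}-\eta_k\|_2\le\|z_{h_k}-\eta_k\|_2+\|z_{w_k}\|_2=o(\rho_k)$, and Proposition \ref{P}(b) applies. For large $k$, inequality \eqref{critical} shows that $v_k$ satisfies \eqref{box2}, so $v_k\in C^\tau_{\bar u}$. Since $\ell_k\ge0$, \eqref{violate} contradicts \eqref{SSCbox}.
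\end{proof}

\subsection{Pointwise $L^2$-constraints}

Let $j=1$, and let $L^2_\gamma(Q_\omega)\subset L^2(Q_\omega)$ be the space of measurable $v$ with $\int_0^\infty\gamma^{-1}\|v\|_\omega^2\dt<\infty$. The Lagrangian of \cite[Section 3.2]{CJ} is $\mathcal L(u,\lambda)=J(u)+\frac12\int_0^\infty(\lambda/\gamma)\|u\|_\omega^2\dt$, and its second derivative is
\[
\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\bar\lambda)v^2=J''(\bar u)v^2+\int_0^\infty\frac{\bar\lambda}{\gamma}\|v\|_\omega^2\dt,\qquad v\in L^2_\gamma(Q_\omega).
\]
For $\tau>0$, the cone $C^\tau_{\bar u}$ now consists of all $v\in L^2_\gamma(Q_\omega)$ with
\begin{equation}\label{ball}
(\bar u(t),v(t))_\omega\le0\ \text{ for a.a. }t\in I_\gamma,\qquad-\int_0^\infty\frac{\bar\lambda}{\gamma}(\bar u,v)_\omega\dt\le\tau\|z_v\|_1.
\end{equation}

\begin{theorem}\label{Tball}
Under Assumptions \ref{A1}--\ref{A3}, let $\bar u\in\uad^1$ be stationary, and suppose that for some $\tau,\delta>0$
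\begin{equation}\label{SSCball}
\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\bar\lambda)v^2\ge\delta\|z_v\|_2^2\qquad\forall v\in C^\tau_{\bar u}.
\end{equation}
Then for every $\kappa\in(0,\delta)$ there is $\varepsilon>0$ such that \eqref{growth} holds with $j=1$.
\end{theorem}

\begin{proof}
Otherwise there are controls $u_k\in\uad^1$ satisfying \eqref{bad}. By part (a) of Proposition \ref{P}, part (b) applies with $v_k=h_k$. We have $h_k\in L^2_\gamma(Q_\omega)$, because $\|h_k(t)\|_\omega\le2\gamma(t)$ and $\gamma\in L^1(0,\infty)$. For a.a.\ $t\in I_\gamma$, the inequality $\|\bar u(t)+h_k(t)\|_\omega^2\le\|\bar u(t)\|_\omega^2$ reads
\[
\|h_k(t)\|_\omega^2\le-2(\bar u(t),h_k(t))_\omega.
\]
This gives the first condition in \eqref{ball}. Multiplying by $\bar\lambda/\gamma$, integrating, and using Lemma \ref{Lfirst}(i), we also get
\begin{equation}\label{curv}
\int_0^\infty\frac{\bar\lambda}{\gamma}\|h_k\|_\omega^2\dt\le-2\int_0^\infty\frac{\bar\lambda}{\gamma}(\bar u,h_k)_\omega\dt=2\ell_k.
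\end{equation}
By the equality in \eqref{curv}, the second condition in \eqref{ball} is exactly \eqref{critical}. So $h_k\in C^\tau_{\bar u}$ for large $k$. But \eqref{curv} and \eqref{violate} give
\[
\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\bar\lambda)h_k^2\le J''(\bar u)h_k^2+2\ell_k<\delta\|z_{h_k}\|_2^2
\]
for large $k$, contrary to \eqref{SSCball}.
\end{proof}

\begin{remark}
Neither theorem holds in general with $\kappa>\delta$. Let $f$, $g$, $y_0$, $y_d$ and $\bar u$ all vanish. Then $\bar\varphi=0$, both second-order conditions hold with $\delta=1$, and $J(u)-J(\bar u)=\frac12\|y_u-\bar y\|_2^2$ for every admissible $u$.
\end{remark}

\appendix
\section{Estimates for the linearized equation}\label{SA}

The following lemma is classical. The $L^3$ bound in its proof is a case of the parabolic embedding in \cite[Chapter II, \S3]{LSU}. We give the details to show that the infinite time interval causes no difficulty.

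\begin{lemma}\label{LA}
Under Assumptions \ref{A1}--\ref{A3}, there is a constant $C$ such that for all $v\in L^2(Q)$
\[
\|z_v\|_2\le C\|v\|_2,\qquad\|z_v\|_2\le C\|v\|_{3/2},\qquad(\bar y-y_d,z_v)=(\bar\varphi,v).
\]
\end{lemma}

\begin{proof}
Write $z=z_v$ and $E=\int_Q|vz|\dx\dt<\infty$. Testing \eqref{lin} with $z$, and using \eqref{coercive} and $f'\ge0$, we obtain
\begin{equation}\label{energy}
\frac12\|z(T)\|_{L^2(\Omega)}^2+\Lambda_A\int_0^T\|z\|_{H^1(\Omega)}^2\dt\le E\qquad\forall T>0.
\end{equation}
Hence $\Lambda_A\|z\|_2^2\le E\le\|v\|_2\|z\|_2$, which gives the first estimate.

By H\"older's inequality, the embedding $H^1(\Omega)\subset L^4(\Omega)$ and \eqref{energy},
\[
\|z\|_3^3\le\int_0^\infty\|z\|_{L^2(\Omega)}\|z\|_{L^4(\Omega)}^2\dt\le CE^{3/2}.
\]
If $v\in L^{3/2}(Q)$, it follows that $E\le\|v\|_{3/2}\|z\|_3\le C\|v\|_{3/2}E^{1/2}$. Thus $\Lambda_A\|z\|_2^2\le E\le C\|v\|_{3/2}^2$, which is the second estimate.

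Finally, test \eqref{lin} with $\bar\varphi$ and \eqref{adj} with $z$ on $(0,T)$, and subtract:
\[
\int_\Omega z(T)\bar\varphi(T)\dx=\int_0^T\!\!\int_\Omega[\bar\varphi v-(\bar y-y_d)z]\dx\dt.
\]
As $T\to\infty$, the left-hand side tends to zero by \eqref{energy} and the last condition in \eqref{adj}. This proves the identity.
\end{proof}

\end{document}
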